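# A Subquadratic Algorithm for the Planar Two-Center Problem With Forbidden Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two new facilities are to be placed in the plane, outside a polygonal forbidden region with $Q$ edges. The largest Euclidean distance from one of $M$ unweighted existing facilities to its nearer new facility is to be minimized. The previous bound for this problem is $MQ$, up to logarithmic factors. We give an exact randomized algorithm with expected time $O(N^{8/5+\varepsilon})$, where $N=M+Q$. We also show that, under a conjecture on triangle detection in sparse graphs, time $O(N^{4/3-\varepsilon})$ is impossible even for one convex forbidden polygon.

## 1 Restricted Euclidean Two-Center Problems

In the classification used by Hamacher and Schöbel [HS97], the problem $2/P/v_i=1,R/l_2/\max$ has

- 2 new locations $X,Y$ in the plane,
- existing facilities $Ex=\{Ex_1,\dots,Ex_M\}$ of equal weight,
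- a forbidden region $R$,
- the Euclidean distance $l_2$,
- the center objective.

With the feasible set $F=\mathbb R^2\setminus int(R)\neq\emptyset$, its optimal value is

$$z^R=\min_{X,Y\in F}\ \max_{p\in Ex}\ \min\{l_2(X,p),\,l_2(Y,p)\}.$$

Here $R$ is a closed polygonal set with $Q\ge1$ edges, which meet only at endpoints. It need not be convex, connected or bounded. We put $N=M+Q$.

For **one** new facility, Hamacher and Schöbel obtained a polynomial algorithm from a finite list of candidates. That problem can now be solved in expected time $O(N\log N)$, see [BBL14]. For two facilities **without** a forbidden region, Sharir [Sha97] found a near-linear algorithm, and the optimal bound $O(M\log M)$ is due to Cho, Oh, Wang and Xue [COWX24]. If both facilities must be chosen from $Ex$, time $O(M^{4/3}\log^5M)$ suffices [ASW98].

For the **restricted two-center problem**, Halperin, Sharir and Goldberg [HSG02] achieved expected time

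$$O\big(Q\log^2(MQ)+MQ\log^2M\log(MQ)\big).$$

To our knowledge, no subquadratic algorithm was known. We prove two results.

- For every fixed $\varepsilon>0$, the problem can be solved in expected time $O((M^{6/5}Q^{2/5}+Q)N^\varepsilon)$ (Theorem 3.3). The term $M^{6/5}Q^{2/5}$ is smaller than $MQ$ as soon as $Q>M^{1/3}$.
- Triangle problems in graphs reduce to the case of a single convex $R$, the main setting of [HS97] (Theorem 4.1). Under the conjecture stated in Section 4.1, the near-linear bounds above therefore cannot be extended to the restricted two-center problem.

The main step is to shorten the list of the $MQ$ intersections of edges with circles around existing facilities. After dominated parts of the edges are removed, two circles can cut disjoint intervals from at most one remaining piece.

Several ideas come from earlier work. Partitioning $Ex$ by a line goes back to Drezner [Dre84]. The distinction between close and distant centers, with sector partitions for the former, is from [Sha97, Epp97]. Unserved facilities are represented by range searching in [ASW98]. The passage from decision to optimization follows Chan [Cha99].

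We use the real RAM with algebraic operations of constant degree. The notation $O^*$ hides a factor $N^\varepsilon$, for any fixed $\varepsilon>0$. Time bounds are expected, and the output is always optimal.

Section 2 derives the candidate list and Section 3 the algorithm. Lower bounds follow in Section 4.

## 2 Basic Results for Restricted Euclidean Two-Center Problems

Given a radius $z$, a location $X$ **serves** $p\in Ex$ if it lies in the closed ball $B(p,z)$. We use the **unserved set** of $X$ and the **level set** of $S\subseteq Ex$:

$$U(X)=\{p\in Ex: l_2(X,p)>z\},\qquad L(S)=\bigcap_{p\in S}B(p,z).$$

A pair $X,Y$ has objective value at most $z$ if and only if $U(X)\cap U(Y)=\emptyset$. We write $z_F(S)$ for the optimal value of the one-center problem for $S$ with feasible set $F$.

**Normalization.** We start with a 3-approximation, as in [HoS86]. Take any $p_1\in Ex$, a facility $p_2$ farthest from it, and points $c_1,c_2\in F$ nearest to $p_1,p_2$. For any $p\in Ex$, two of $p,p_1,p_2$ share an optimal center. Hence $p$ is within $2z^R$ of $p_1$ or $p_2$, and the pair $c_1,c_2$ has value at most $3z^R$. If this value is $0$ we are done. Otherwise we scale it to $1$, so that

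$$1/3\le z^R\le 1 .$$

For $z\le1$, every location serving some facility lies in $\Omega=B(c_1,2)\cup B(c_2,2)$. By intersecting $F$ with a rectangle around $\Omega$ we may assume that all edges are bounded.

**Frames.** Let $s=1/1000$. A frame is an orthonormal coordinate system $(u,v)$, with $u$ pointing right and $v$ up. It carries the boxes

$$\sigma=[-s,s]^2,\qquad \Sigma=[-2s,2s]\times[-13s,13s].$$

Write $Y=X+dw$ with $d>0$ and a unit vector $w$. The frame **fits** $(X,Y)$ if $X\in\sigma$, $|w_u|\le s$ and $w_v>0$. Using a grid of origins and a grid of angles, we fix $O(1)$ frames such that one of them fits $(X,Y)$ whenever $X\in\Omega$ and $Y\ne X$.

**Close pairs.** In each frame let

$$A=\{p:p_u<-2s\},\quad A'=\{p:p_u>2s\},\quad A^0=\{p:|p_u|\le2s,\ p_v\le0\}.$$

Sort $A$ and $A'$ by increasing $p_v/|p_u|$, and let $A_i,A'_j$ be their prefixes of lengths $i,j\ge0$. Put $S_{ij}=A^0\cup A_i\cup A'_j$. Let $z^{sec}$ be the minimum of $1$ and of the values

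$$\max\{z_{F\cap\Sigma}(S_{ij}),\ z_{F\cap\Sigma}(Ex\setminus S_{ij})\}\tag{1}$$

over all $i,j$ and all frames with $F\cap\Sigma\ne\emptyset$. Clearly $z^R\le z^{sec}$.

**Lemma 2.1** *Let $z<z^{sec}$, and let $X,Y\in F$ satisfy $U(X)\cap U(Y)=\emptyset$. Then $U(X)$ and $U(Y)$ are nonempty, $X,Y\in\Omega$, and $l_2(X,Y)\ge12s$.*

**Proof.** We have $1/3\le z<1$. If $U(X)=\emptyset$, then $X$ lies in some $\Sigma$ and serves both classes in (1), contradicting $z<z^{sec}$. The same applies to $Y$. So each of $X,Y$ serves a facility that the other does not. Thus $X\neq Y$, and both lie in $\Omega$.

Suppose $d=l_2(X,Y)<12s$, and take a frame that fits $(X,Y)$. Then $X,Y\in\Sigma$, and both $B(X,z)$ and $B(Y,z)$ contain the ball of radius $0.3$ around the origin. Their circles meet in two points with $|v|\le14s$, one with $u\le-0.3$ and one with $u\ge0.3$. The rays from the origin through these points bound a lower and an upper sector.

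No other ray from the origin leaves the two balls at the same point. By continuity, the same ball reaches farther on all rays of a sector. The negative $v$-axis leaves $B(Y,z)$ at a point closer to $X$ than to $Y$. Hence $X$ serves all facilities in the lower sector, and symmetrically $Y$ serves all those in the upper sector.

The lower sector contains prefixes $A_i$ and $A'_j$, and the upper sector contains the rest of $A$ and $A'$. A facility with $|p_u|\le2s$ lies in the lower sector if $p_v<-2s$, in the upper sector if $p_v>2s$, and in both balls otherwise. So $X$ serves $S_{ij}$ and $Y$ serves its complement. This gives $z^{sec}\le z$, a contradiction. ∎

**Distant pairs.** Fix a frame and a radius $z\le1$. Put

$$Ex^-=\{p\in Ex:p_v\le s\},\qquad K=\sigma\cap L(Ex^-).$$

**Lemma 2.2** *If $U(X)\cap U(Y)=\emptyset$, $d=l_2(X,Y)\ge12s$, and the frame fits $(X,Y)$, then $X\in K$.*

**Proof.** It suffices to show that $X$ serves each $p\in Ex^-$ served by $Y$. For such $p$ we have $|p_u-Y_u|\le1$ and $p_v-Y_v\le2s-dw_v$. Therefore

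$$\langle p-Y,w\rangle\le3s-\tfrac34d\le-\tfrac d2,$$

which means $l_2(p,X)\le l_2(p,Y)$. ∎

**Lemma 2.3** *Let $X,X'\in K$ with $X_u\le X'_u$.*

*a) If $X'$ is vertically above $X$, then $U(X')\subseteq U(X)$.*

*b) If $p\in U(X')\setminus U(X)$ and $q\in U(X)\setminus U(X')$, then $p_u<q_u$.*

**Proof.** All of $K$ serves $Ex^-$. Let $g(t)=-\sqrt{z^2-t^2}$ for $|t|\le z$ and $g(t)=\infty$ otherwise. This function is convex. A facility $p\notin Ex^-$ lies higher than $\sigma$, so $X\in\sigma$ serves it if and only if

$$X_v\ge p_v+g(X_u-p_u).\tag{2}$$

This proves a). In b), combining the four instances of (2) and its negation gives

$$g(X_u-p_u)+g(X'_u-q_u)<g(X_u-q_u)+g(X'_u-p_u),$$

with a finite left side. If $p_u\ge q_u$, the two arguments on the right lie between those on the left and have the same sum. This contradicts convexity. ∎

We now define the candidates. Clip the edges of $F$ to $K$, and keep on each vertical line only the highest point of the clipped edges. Since edges do not cross, these points are covered by $O(Q)$ closed **pieces** of clipped edges. Each piece is a nonvertical segment or a point, and lies weakly to the left of the next one.

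On a piece $e$, consider the nonempty intervals $I_p=e\cap B(p,z)$. Fix an integer $\nu\ge1$, and add $\nu$ dummy intervals equal to $e$. Counting with multiplicity, let

- $\rho_e$ be the $\nu$-th right endpoint from the left,
- $\lambda_e$ be the $\nu$-th left endpoint from the right.

The **middle** of $e$ is the open segment $(\rho_e,\lambda_e)$. It is empty unless $\rho_e$ is to the left of $\lambda_e$. A facility $p$ is **active** on $e$ if $I_p$ has an endpoint in the middle.

Let $\gamma$ be the upper boundary of $K$. It is the graph of a concave function, so by (2) each set $\gamma\cap B(p,z)$ is an arc or empty. The **candidates** of the frame are

a) on each piece, the $\nu$ leftmost right endpoints and the $\nu$ rightmost left endpoints;

b) on each piece, the right endpoints in the middle;

c) the right endpoints of $\gamma$ and of the arcs $\gamma\cap B(p,z)$, if they are feasible.

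All candidates lie in $F\cap K$.

**Theorem 2.4** *For every $X\in F\cap K$ there is a candidate $X'$ with $U(X')\subseteq U(X)$. There are at most $M^2/\nu$ pairs $(e,p)$ such that $p$ is active on $e$.*

**Proof.** The set $G=\{X'\in K:U(X')\subseteq U(X)\}$ is convex and contains $X$. By Lemma 2.3a) it is closed under moving upward in $K$.

If $G$ meets no edge, then $G\subseteq F$, and the right endpoint of the arc $G\cap\gamma$ is a candidate of type c).

Otherwise $G$ contains a point $Z$ of some piece $e$. If $Z$ is at or to the left of $\rho_e$, move it right to the first right endpoint at or after $Z$. If $Z$ is at or to the right of $\lambda_e$, proceed symmetrically. If $Z$ is in the middle, move it right until it is a right endpoint or equals $\lambda_e$. In each case we reach a candidate without leaving any interval $I_p$.

For the count, say that $e$ **separates** $p$ and $q$ if $I_p$ and $I_q$ are nonempty and disjoint on $e$. Such a piece has a point serving $p$ but not $q$, and a point serving $q$ but not $p$. If two pieces separated $p$ and $q$, Lemma 2.3b) would give both $p_u<q_u$ and $q_u<p_u$. So each pair is separated by at most one piece.

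Let $p$ be active on $e$. If the right endpoint of $I_p$ is in the middle, then $I_p$ misses the at least $\nu$ intervals that start at or after $\lambda_e$. If its left endpoint is in the middle, it misses the at least $\nu$ intervals that end at or before $\rho_e$. None of these is a dummy. Thus each active pair $(e,p)$ accounts for $\nu$ ordered pairs $(p,q)$, and no ordered pair is counted twice. ∎

The two new facilities can now be treated separately. Call a unit vector $\theta$ **generic** if the numbers $\langle p,\theta\rangle$, $p\in Ex$, are distinct. Sort $Ex$ by these numbers and put

$$z_\theta=\min_{S\text{ a prefix}}\max\{z_F(S),\,z_F(Ex\setminus S)\}.$$

For a radius $z$, let Cand be the set of candidates of all frames, and define

$$f(\theta)=\max_{X\in \mathrm{Cand}}\ \min_{p\in U(X)}\langle p,\theta\rangle .$$

For $z<z^{sec}$, Lemma 2.1 shows that no $U(X)$ here is empty. So $f$ is continuous, or identically $-\infty$ if Cand is empty.

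**Theorem 2.5** *We have $z^R=\min_\theta z_\theta$. For $z<z^{sec}$ and generic $\theta$,*

$$z_\theta\le z\iff f(\theta)+f(-\theta)>0 .$$

**Proof.** The perpendicular bisector of two distinct optimal locations induces an optimal partition of $Ex$, with ties assigned to the first location. Its classes are a prefix and a suffix for a generic $\theta$ near the normal of the bisector. If the optimal locations coincide, any $\theta$ will do.

Let $z_\theta\le z$, with $X$ serving a prefix $S$ and $Y$ serving the rest. By Lemmas 2.1 and 2.2, each of $X,Y$ lies in the set $K$ of some frame. Theorem 2.4 gives candidates $X',Y'$ with $U(X')\subseteq Ex\setminus S$ and $U(Y')\subseteq S$. Hence

$$\min_{p\in U(X')}\langle p,\theta\rangle>\max_{p\in U(Y')}\langle p,\theta\rangle,\tag{3}$$

and $f(\theta)+f(-\theta)>0$.

Conversely, $f(\theta)+f(-\theta)>0$ yields candidates satisfying (3). Cutting the sorted list between the two sides of (3) gives a prefix served by $X'$ whose complement is served by $Y'$. ∎

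## 3 Subquadratic Algorithm for Restricted Euclidean Two-Center Problems

We use the following known tools.

**(T1)** The value $z_F(S)$ and an optimal location can be found in time $O^*(N)$, and likewise for $F\cap\Sigma$. If the unrestricted center is infeasible, an optimum lies on the boundary [HN95], and the best center on $O(Q)$ segments is found in expected time $O(N\log N)$ [BBL14].

**(T2)** A level set $L(S)$ is bounded by $O(|S|)$ arcs and can be built in time $O(|S|\log|S|)$, see [Sha97]. Binary searches on such convex boundaries take polylogarithmic time. They give the intersection with a segment, an arc $\gamma\cap B(p,z)$, or a common point (if there is one) of a box and $O(\log M)$ stored level sets.

**(T3)** Call a Boolean combination of $O(1)$ open or closed halfplanes and balls of radius $z$ a **simple range**. Each defining inequality involves only two parameters of the range. For $M\le n\le M^2$, a multi-level partition tree on $Ex$ can therefore be built in time $O^*(n)$ that answers a query in time $O^*(M/\sqrt n)$ [AAEKS22, Theorem A.4]. It returns the facilities in the range as a disjoint union of stored **canonical subsets**. All stored subsets together have size $O^*(n)$. With the best choice of $n$, the construction and $T$ queries cost

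$$O^*\big((MT)^{2/3}+M+T\big).$$

**(T4)** The lower envelope of $n$ segments can be computed in time $O(n\log n)$ [Her89]. The slope of any given rank among the lines through two of $M$ points can be selected in time $O(M\log M)$ [CSSS89].

A range query for every candidate would be too expensive. The next proof spends range queries only on pieces and on candidates of type a).

**Lemma 3.1** *Let $z<z^{sec}$ and $\nu=\lceil M^{4/5}Q^{-2/5}\rceil$. In time $O^*(M^{6/5}Q^{2/5}+Q)$ one can compute $f$, as a list of arcs of directions on each of which $f(\theta)=\langle p,\theta\rangle$ for a known $p$, or find that Cand is empty.*

**Proof.** It suffices to treat one frame and one of the two half circles of directions $(-t,\pm1)$, $t\in\mathbb R$. The $O(1)$ resulting functions are then merged. Associate with $p$ the line $h_p(t)=\pm p_v-tp_u$. We have to compute

$$\max_X\ \min_{p\in U(X)}h_p(t).\tag{4}$$

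With each canonical subset we store the lower envelope of its lines.

*Step 1: Listing the candidates.* By (T2), a plane sweep and point location, we find $K$, the pieces and the candidates of type c) in time $O^*(N)$.

The points $p$ whose ball meets a given closed, open or half-open segment form a simple range. The right endpoint of $I_p$ precedes a point $Z\in e$ exactly if $B(p,z)$ meets $e$ but misses the part of $e$ from $Z$ on. So (T3) lets us count, sample and report the right endpoints in any subinterval of $e$, and similarly the left endpoints.

Binary search with random pivots finds $\rho_e$ and $\lambda_e$ with $O(\log M)$ expected queries. We then report the fewer than $\nu$ right endpoints before $\rho_e$, the fewer than $\nu$ left endpoints after $\lambda_e$, and the active facilities.

*Step 2: Blocks.* Order the candidates of types a) and b) from left to right, and divide this sequence into consecutive **blocks**. A candidate of type a) is a block by itself, with no active facilities. The candidates of type b) on one piece form one block. There are $O(\nu Q)$ blocks.

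The candidates of type c), also ordered from left to right, form a second sequence, which we process separately. It consists of one block, whose active facilities are those whose ball meets $\gamma$.

The carrier of a block is its single point, the middle of its piece, or $\gamma$. Let $U_0$ be the set of facilities whose ball misses the carrier. One range query gives $U_0$. For $\gamma$ we compute $U_0$ directly and store it as a canonical subset. Every inactive facility outside $U_0$ is served by the entire carrier. So for $X$ in the block,

$$U(X)=U_0\cup\{p\text{ active}: X\notin B(p,z)\}.\tag{5}$$

Represent each active facility by the two endpoints of its interval or arc, and build a two-dimensional range tree on these pairs. For $X,X'$ in the block, this tree gives the second set in (5), and also $U(X)\setminus U(X')$, as a union of $O(\log^2M)$ local canonical subsets. By Theorem 2.4, all these trees and their envelopes cost $O^*(M^2/\nu+M)$.

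*Step 3: Comparing two candidates.* Consider a value $t$ at which the numbers $h_p(t)$ are distinct. Say that $X'$ **beats** $X$ at $t$ if the lowest line of the symmetric difference of $U(X)$ and $U(X')$ belongs to $U(X)$. If the two sets are equal, the earlier candidate beats the later one. This is a lexicographic order, hence a total order, and its winner attains the maximum in (4).

Let $X$ precede $X'$. By Lemma 2.3b), every line of $U(X')\setminus U(X)$ has a larger slope than every line of $U(X)\setminus U(X')$. If both sets are nonempty, then

$$\min_{p\in U(X')\setminus U(X)}h_p(t)-\min_{q\in U(X)\setminus U(X')}h_q(t)\tag{6}$$

is strictly increasing in $t$. If one of them is empty, the outcome does not depend on $t$. In all cases there is a **threshold** $\tau\in[-\infty,\infty]$ such that $X$ beats $X'$ for $t<\tau$ and $X'$ beats $X$ for $t>\tau$.

Suppose the two differences are given as $k$ canonical subsets in total. Then (6) can be evaluated in time $O(k\log M)$. Binary search with random pivots over the breakpoints of the $k$ envelopes confines $\tau$ to an interval on which each envelope is a single line. So $\tau$ is found in time $O^*(k)$. Within a block this is $O^*(1)$. For candidates in different blocks it costs as much as two range queries, up to logarithmic factors.

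*Step 4: Finding the winners.* By Step 3, the winner of any consecutive subsequence moves only forward as $t$ grows. Store it as a step function of $t$.

Take two adjacent subsequences. Once a candidate of the second beats all candidates of the first, it does so for every larger $t$. The winner of their union therefore passes from the first subsequence to the second at most once.

We locate this switch by binary search, first over the breakpoints of one step function and then over those of the other. Each probe compares the two winners just after a breakpoint, using their threshold. At the end both winners are constant on the remaining interval, and one more threshold gives the switch. A merge thus needs $O(\log N)$ thresholds, plus the time to copy the lists.

Merge along a balanced binary tree inside each block, and then along a balanced binary tree over the blocks. Only the second stage uses (T3), and it makes $O(\nu Q\log N)$ queries.

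*Step 5: The function itself.* Each candidate wins on a possibly empty interval, and so does each block. Restrict the envelopes of the canonical subsets forming $U_0$ to the interval of their block. Restrict those forming the second set in (5) to the interval of their candidate. By (5), the function (4) is the lower envelope of all segments obtained.

A canonical subset is used on disjoint intervals only. If it has $n$ elements and is used $k$ times, it contributes at most $n+k$ segments. The total number of segments is therefore bounded by the work already counted, and (T4) finishes the computation.

Altogether we make $O^*(\nu Q)$ range queries, and the time is

$$O^*\big((M\nu Q)^{2/3}+\nu Q+M+M^2/\nu\big).$$

For $Q\le M^2$ each term is $O(M^{6/5}Q^{2/5})$. For $Q>M^2$ we have $\nu=1$, and each term is $O(Q)$. ∎

The following is a simple form of the technique of [Cha99].

**Lemma 3.2** *Let $\bar z$ be given, and let $z_1,\dots,z_n$ be unknown, with $n\le N^2$. Suppose that in time $D$ we can evaluate one $z_i$, or test for a given $z\le\bar z$ whether a given index interval contains some $z_i<z$. Then $\min\{\bar z,z_1,\dots,z_n\}$ can be found in time $O^*(D)$.*

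**Proof.** Maintain the best value $z$ found so far, initially $\bar z$. Split the indices into $r$ nearly equal intervals and test them in random order, recursing whenever the test succeeds. A single index is evaluated directly. The $j$-th interval is entered only if its minimum is strictly smaller than those of all earlier intervals, which has probability at most $1/j$. The expected time is thus $O(rD(1+\ln r)^{\lceil\log_rn\rceil})$. Take $r$ to be a large constant. ∎

Our tests decide $z_i\le z$. To decide $z_i<z$, we run them with radius $z-\eta$ for a symbolic, arbitrarily small $\eta>0$. Outside (T3), every branch depends on the sign of an algebraic function of $\eta$ of constant degree, and is decided in constant time.

The structure (T3) can be built for $z$ itself. Consider the points that belong to a query range for all small $\eta$. Away from the $O(1)$ limiting lines and circles, membership is decided by the limiting halfplanes and balls. On each of these lines and circles the points form $O(1)$ intervals or arcs. So they form a simple range for radius $z$.

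**Algorithm for restricted Euclidean two-center problems**

**Input:** Existing facilities $Ex$, and a polygonal set $R$ with $Q$ edges

**Output:** An optimal pair $X,Y\in F$

1. Compute $c_1,c_2$. **If** their value is $0$, **output** them. Otherwise rescale and choose the frames.
2. **For all** frames, let $z_i$ be the minimum of (1) over $j$, and apply Lemma 3.2 with $\bar z=1$. This yields $z^{sec}$.
3. The directions perpendicular to the lines through two facilities cut a half circle into at most $M^2$ open arcs, and $z_\theta$ is constant on each. Apply Lemma 3.2 to these values with $\bar z=z^{sec}$.
4. **Output** the best pair found.

**Theorem 3.3** *For every fixed $\varepsilon>0$, the algorithm solves $2/P/v_i=1,R/l_2/\max$ in expected time*

$$O\big((M^{6/5}Q^{2/5}+Q)\,N^\varepsilon\big)=O(N^{8/5+\varepsilon}).$$

**Proof.** Correctness follows from Theorem 2.5 and $z_\theta=z_{-\theta}$.

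Each $z_i$ and each $z_\theta$ minimizes the maximum of a nondecreasing and a nonincreasing sequence. Binary search and (T1) evaluate it, together with a pair of locations, in time $O^*(N)$. The tests of step 2 take time $O^*(N)$ by Lemma A.1 of the Appendix.

In step 3 we count the cutting directions with multiplicity and give empty arcs the value $\infty$. Slope selection converts an index interval into an interval of directions. By Theorem 2.5 and the continuity of $f$, the test for $z\le z^{sec}$ succeeds exactly if, at radius $z-\eta$, we have $f(\theta)+f(-\theta)>0$ somewhere in the interior of this interval. Lemma 3.1 and a scan of the list for $f$ decide this. ∎

## 4 Extensions

### 4.1 One convex polyhedron as restricting set

We show that a convex $R$ can already encode the following **triangle problem**. Given are vectors $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n\in\mathbb Z^k$, a nonempty set $H\subseteq\{1,\dots,n\}^2$, and integers $w_{ab}$ for $(a,b)\in H$. All entries have absolute value at most an integer $V\ge2$. The question is whether

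$$\alpha_{ai}+\beta_{bi}+w_{ab}=0\quad\text{for some }(a,b)\in H\text{ and some }i.\tag{7}$$

**Theorem 4.1** *In time $O(nk+|H|\log|H|)$ one can construct a restricted two-center problem with $M=O(nk+|H|)$ and a convex $R$ with $Q\le2|H|$, such that $z^R\le1$ if and only if (7) holds. Its data are rationals with $O(\log(nkV))$ bits.*

**Proof.** *Construction.* Put

$$Z=4V(k+1),\qquad \mu=\frac1{4Z^2},\qquad g=V-\frac14,\qquad \kappa=\mu g-\frac12,$$

$$x_0=n^2+1,\qquad \Lambda=4x_0^2,\qquad h_0=\kappa+\tfrac12(x_0+\mu Z)^2 .$$

Then $-1/2<\kappa<0$ and $3/2\le h_0\le x_0^2$. For $(a,b)\in H$ let

$$\ell_{ab}(x)=\tfrac\Lambda2\big((nb-a)x+nb+a\big)-\tfrac12\mu w_{ab}.$$

The integers $nb-a$ are distinct, and the integers $nb+a$ differ by at most $n^2-1$. Hence the difference of two of these functions has opposite signs at $-x_0$ and $x_0$, and absolute value at least $\Lambda-1$ at both. The **height** of a point $(x,y)$ over $\ell_{ab}$ is $y-\ell_{ab}(x)$.

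For each $a$ choose a set $C_a$ of $O(k)$ integers with minimum $-2Z$ and maximum $2Z$, as follows. Among the gaps between consecutive elements, $k$ are **wide**: they have length $2V$ and midpoints $4Vi+\alpha_{ai}$, $i=1,\dots,k$. All other gaps have length at most $V$. Choose $C'_b$ in the same way with midpoints $-4Vi+\beta_{bi}$. Take the points

- $(-1,\Lambda a+\mu c)$ for all $a$ and $c\in C_a$,
- $(1,\Lambda nb+\mu c)$ for all $b$ and $c\in C'_b$,
- four **guards** for each $(a,b)\in H$, at $x=\pm x_0$ and heights $\pm h_0$ over $\ell_{ab}$.

Each such point $(x,y)$ stands for the existing facility $(\delta x,\delta^2y)$, where $\delta>0$ is small.

A location $(\delta\xi,\pm1+\delta^2\zeta)$ serves this facility with radius $1$ exactly if

$$\pm(y-\zeta)\ge\tfrac12(x-\xi)^2+\tfrac12\delta^2(y-\zeta)^2 .$$

Let $m$ be the slope of $\ell_{ab}$ and $h$ the height of $(x,y)$ over $\ell_{ab}$. Define $t=\xi\pm m$, and define $e$ by $\zeta=\ell_{ab}(\xi)\pm(m^2/2+\kappa+e)$. The condition becomes

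$$\pm h\ge\kappa+e+\tfrac12(x-t)^2+\tfrac12\delta^2(y-\zeta)^2 .\tag{8}$$

For each sign, the locations with $e\ge0$ form a closed halfplane $F^\pm_{ab}$. Let $F$ be the union of these $2|H|$ halfplanes. Its complement is open and convex, and contains the origin if $\delta$ is small. Let $R$ be the closure of this complement.

*Suppose that $X,Y\in F$ serve all facilities.* By (8), a location in $F^+_{ab}$ serves only heights above $-1/2$, and a location in $F^-_{ab}$ only heights below $1/2$.

Suppose both locations lie in halfplanes of sign $+$. Of their two lines, take one that is lowest at $x_0$. Its lower guard at $x_0$ is unserved. Two signs $-$ are excluded likewise. So we may assume $X\in F^+_{ab}$ and $Y\in F^-_{a'b'}$.

If $(a,b)\ne(a',b')$, then $\ell_{ab}-\ell_{a'b'}\ge\Lambda-1$ at one of $\pm x_0$. The lower guard of $(a,b)$ there has height at least $\Lambda-1-h_0>1$ over $\ell_{a'b'}$, so it is unserved. Hence $(a,b)=(a',b')$.

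Write the parameters $t$ of $X$ and $Y$ as $\mu\tau$ and $\mu\tau'$. Now $X$ must serve both upper guards of $(a,b)$, and $Y$ both lower guards. By (8), $|\tau|,|\tau'|\le Z$. At $x=-1$ and $x=1$, (8) shows that the open intervals

$$J=(-g-\tau',\ g+\tau),\qquad J'=(-g+\tau',\ g-\tau)$$

contain no element of $C_a+w_{ab}/2$ and of $C'_b+w_{ab}/2$, respectively. Their endpoints lie between the extremes of these sets, so each has signed length at most $2V$. The two signed lengths add up to $4V-1$, so each is at least $2V-1>V$.

Thus $J$ and $J'$ lie in wide gaps, with midpoints

$$c=4Vi+\alpha_{ai}+\tfrac12w_{ab},\qquad c'=-4Vj+\beta_{bj}+\tfrac12w_{ab}$$

for some $i,j$. Comparing the upper endpoints gives $2g\le c+c'+2V$. Comparing the lower endpoints gives $-2g\ge c+c'-2V$. So the integer $c+c'$ has absolute value at most $1/2$, and is $0$. Since $|\alpha_{ai}+\beta_{bj}+w_{ab}|\le3V$, this forces $i=j$ and (7).

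*Suppose that (7) holds.* Then the two midpoints satisfy $c'=-c$, and $|c|\le Z-1$. Choose $X\in F^+_{ab}$ and $Y\in F^-_{ab}$ with $e=0$, $\tau=c$ and $\tau'=-c$. First ignore the last term of (8).

Since $\mu c^2/2\le1/8$, the heights left unserved at $x=-1$ lie within $\mu(V-1/8)$ of $\mu c$. At $x=1$ they lie within the same distance of $\mu c'$. So the points from $C_a$ and $C'_b$ are served with slack at least $\mu/8$. Every other point has $|x|\le x_0$ and $|h|\ge h_0$, and is served with slack at least $\mu$.

All values $y$ and $\zeta$ involved are bounded by a polynomial in $nkV$. If $1/\delta$ is a sufficiently large fixed power of $nkV$, the ignored term is at most $\mu/8$. Hence $z^R\le1$. ∎

**Corollary 4.2** *Suppose the restricted two-center problem with convex $R$ can be solved in time $O(N^\chi)$, with $\chi>1$. Then, in the same model of computation,*

*a) a triangle of total weight zero can be detected in time $O(n^{2\chi})$ in an $n$-vertex graph with polynomially bounded integer edge weights;*

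*b) a triangle can be detected with bounded error probability in time $O(n^{3\chi/2})$ in an $n$-vertex graph of maximum degree $\sqrt n$.*

**Proof.** Let $H$ be the edge set. For a), take $k=n$ and let $\alpha,\beta,w$ be the edge weights, with a large weight for non-edges. Then $N=O(n^2)$.

For b), color the vertices $1,\dots,n$ at random with $k=\lceil4\sqrt n\rceil$ colors, and put $w=0$. If $a$ has exactly one neighbor $c$ of color $i$, set $\alpha_{ai}=c$ and $\beta_{ai}=-c$. Otherwise set both to $n+1$. Any solution of (7) gives a triangle. A triangle $abc$ gives a solution unless another neighbor of $a$ or $b$ has the color of $c$, which has probability at most $1/2$. Here $N=O(n^{3/2})$. ∎

The problem in b) is conjectured to require time $n^{2-o(1)}$, see [ABKZ22]. If this holds for randomized algorithms, then $\chi\ge4/3$.

By a), any $\chi<3/2$ would give a truly subcubic algorithm for zero-weight triangles. The first such algorithm, with exponent $2.9983$, was found only recently [AV26]. Thus a) does not give a lower bound of $N^{3/2}$, but an exponent substantially below $3/2$ would improve substantially on that algorithm.

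### 4.2 Length of the candidate list

With $\nu=\lceil M/\sqrt Q\rceil$, Theorem 2.4 gives $O(M\sqrt Q+Q)$ candidates. For $Q\le M$ this order is best possible for lists with the domination property of that theorem.

To see this, apply the construction above with $k\ge n$, all $n^2$ pairs in $H$, and all entries zero. Then $M=\Theta(nk)$ and $Q\le2n^2$. Each triple $(a,b,i)$ gives a pair $X,Y$ serving all facilities. For small $\delta$, all these $X$ lie in the set $K$ of a frame centered at $(0,1)$ whose $v$-axis points to the origin.

Let $X'\in F$ satisfy $U(X')\subseteq U(X)$. Then $X',Y$ also serve all facilities. By the proof above, $F^+_{ab}$ is the only one of the halfplanes containing $X'$. Moreover $J$ and $J'$ lie in the wide gaps with midpoints $4Vi$ and $-4Vi$, so $|\tau-4Vi|\le1/4$. Hence $X'$ determines $(a,b,i)$, and $n^2k=\Omega(M\sqrt Q)$ candidates are needed.

### 4.3 Weights and the exact exponent

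The proofs in Section 2 use that all balls have the same radius, so Theorem 3.3 does not cover weights $v_i\ne1$. It also remains open whether the exponent $8/5$ can be lowered to the exponent $3/2$ of the candidate list.

## APPENDIX

**Lemma A.1** *For a given frame and radius $z$, one can find in time $O^*(N)$ all $i$ for which (1) is at most $z$ for some $j$.*

**Proof.** We compute, for every $i$, the largest $j$ for which $L(S_{ij})$ meets $F\cap\Sigma$. The method uses only that $A$ lies to the left of $\Sigma$ and $A'$ to its right. Applied to suffixes, it therefore also gives the smallest $j$ for which $L(Ex\setminus S_{ij})$ meets $F\cap\Sigma$. Comparing the two indices answers the question.

Store the level sets of the dyadic subintervals of $A$ and $A'$. Each $L(A_i)$ and $L(A'_j)$ is an intersection of $O(\log M)$ of these, so (T2) applies. Let $K^0=\Sigma\cap L(A^0)$, and clip the edges of $F$ to $K^0$. Let $i(X)$ and $j(X)$ be the largest indices with $X\in L(A_i)$ and $X\in L(A'_j)$. We must maximize $j(X)$ over $F\cap K^0\cap L(A_i)$.

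Let $\gamma_i$ be the right boundary of $\Sigma\cap L(A_i)$, and let $W_i$ maximize $j(X)$ on $\gamma_i$. To find $W_i$, maximize $j(X)$ over $\Sigma\cap L(A_i)$ by binary search and move the resulting point to the right. This brings it closer to all of $A'$. Consider the following test points, as far as they exist:

1. for each $i$, a maximizer of $j(X)$ on $K^0\cap L(A_i)$;
2. for each clipped edge, a maximizer of $j(X)$ on it;
3. for each $i$, the first point of a clipped edge met when following $\gamma_i$ upward from $W_i$, and the first met downward.

We claim that if $G=K^0\cap L(A_i)\cap L(A'_j)$ meets $F$, then it contains a feasible test point. If $G$ meets no edge, then $G\subseteq F$ and the point of kind 1 will do.

Otherwise start from a point of $G$ on a clipped edge, and walk toward the point of kind 2 on that edge. By convexity we stay in $K^0\cap L(A'_j)$. If we also stay in $L(A_i)$, we are done. If not, the last point $X$ in $L(A_i)$ lies on the circle around some $p\in A_i$. Since $p$ is to the left of $\Sigma$, we have $X\in\gamma_i$.

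The curve $\gamma_i$ is the graph of a concave function of $v$. Within $\Sigma$, each ball around a point of $A'$ is the region to the right of the graph of a convex function of $v$. Hence $\gamma_i\cap L(A'_j)$ is an arc, and it contains $W_i$ and $X$. The first point of a clipped edge on the way from $W_i$ to $X$ therefore lies in $G\cap F$. This proves the claim.

Each point of kind 1 or 2 takes polylogarithmic time by (T2). For kind 3, sweep a horizontal line upward. Maintain the order of the clipped edges and of the curves $\gamma_i$ on it. Insert $\gamma_i$ at $W_i$, and delete it at its first contact with an edge or at its end.

The curves are weakly ordered by $i$ and the edges do not cross, so objects never exchange places. Contacts occur between neighbors or upon insertion, and simultaneous contacts are processed one at a time. A horizontal edge is handled by reporting and deleting the curves between its endpoints. There are $O(N)$ events, each of polylogarithmic cost by (T2). The downward sweep is symmetric.

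Finally, compute $i(X)$ and $j(X)$ for the $O(N)$ feasible test points. The answer for $i$ is the largest $j(X)$ among those with $i(X)\ge i$. ∎
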